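# From Diminishing Returns to a Sharp Threshold: $\mathbb{X}$-Learning Needs Half as Many Walkers as Nodes to Converge Linearly

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $\mathbb{X}$-Learning ($\mathbb{X}$L), models walk through a network, take gradient steps at its nodes, and mix when they collide. We ask how many walkers are needed for these operations to give linear convergence on heterogeneous, smooth, strongly convex losses. For an even number $n$ of nodes and mean-preserving collisions, the answer is exactly $n/2+1$; for odd $n$ we determine it to within one walker. Below the threshold, the error decays at best polynomially, whatever the routes, training durations and collisions. For ill-conditioned losses and at most $0.49n$ walkers, we also find the optimal error of the walkers' average model up to an absolute constant. It is what a single walker achieves with the same total number of visits.

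## 1 Introduction

### 1.1 Distributed ML with Mobile Models

Salihovic, Abdisarabshali, Langberg and Hosseinalipour [1] proposed $\mathbb{X}$L as an architecture for distributed machine learning (ML) in which models are detached from devices. Each of $R$ *walkers* carries one model through a network of $n$ nodes. A walker chooses where to go and how long to train there, and walkers that meet may *collide* and average their models. One walker gives incremental gradient descent, while $n$ walkers can reproduce federated learning.

These two extremes behave differently on heterogeneous data. If $n$ walkers each take one step at a different node and then average, they perform gradient descent, which converges linearly. A lone walker is pushed away from the optimum by the nodes it visits, and has to shrink its steps.

### 1.2 From Diminishing Returns to a Threshold

The experiments in [1] show that the gain from an extra walker fades as $R$ grows. Together with the two extremes, this raises a question: *at what number of walkers does the rate of convergence itself change?*

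**A Threshold at One Half:** We give a fixed periodic schedule with which $\lceil n/2\rceil+1$ walkers converge linearly, using the same order of gradient evaluations as gradient descent. Only two walkers train at a time. With $R\le n/2$, we show that no schedule converges linearly, even one designed with full knowledge of the losses.

**A Plateau Below the Threshold:** For $R\le 0.49n$ and large condition numbers, the optimal squared error of the average model after $J$ visits is of order $n/J^2$, independently of $R$. In this range, extra walkers let visits run in parallel but do not reduce the order of their number.

## 2 Related Work, Challenges, and Formulation

### 2.1 Related Work

Three lines of research are close to our question.

**(1) Learning with Multiple Walkers:** Gholami and Seferoglu [2] give upper bounds for several merging walks. Hendrikx [3] obtains linear convergence with one or several tokens by keeping state at every node. The closest work is that of Yeh and Chen [4], who prove lower bounds for tokens that exchange information on meeting. Their tokens may form any linear combination of what they have seen. Their strongly convex lower bound therefore decays exponentially, and does not exclude linear convergence for any number of tokens. Their Average-Model policy, with step sizes in our range, is a special case of the model studied here.

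**(2) Incremental and Shuffled Gradient Methods:** Mishchenko, Khaled and Richtárik [5] show that random reshuffling has squared error $\tilde O(n/J^2)$. Cha, Lee and Yun [6] prove a matching lower bound for reshuffling, and an $\Omega(1/J^2)$ bound for arbitrary permutations. Both concern one model and a constant step size. Yun, Rajput and Sra [7] treat two specific protocols with several workers. The DIAG method of Mokhtari, Gürbüzbalaban and Ribeiro [8] converges linearly by storing past iterates and gradients, which it reads repeatedly.

**(3) Memory of Splitting Methods:** Ryu [9], for $n=3$, and Malitsky and Tam [10], for general $n$, show that a frugal resolvent splitting of $n$ operators must store $n-1$ vectors. That obstruction is algebraic and concerns stationary iterations. For gradient steps, a constant number of vectors suffices if arbitrary linear combinations are allowed. Our obstruction comes instead from the fact that averaging is positive and conserves the mean.

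Relative to these works, this paper adds two things. **(Contribution 1):** We implement DIAG with $\lceil n/2\rceil+1$ walkers that can neither copy nor subtract models. **(Contribution 2):** We prove a lower bound against all non-stationary schedules of interacting walkers, valid up to the last walker when $n$ is even. To our knowledge, no threshold in the number of walkers was known.

### 2.2 Challenges

- **A Stored Model Cannot Be Reread:** A walker passes on its model only by giving up part of it. A gradient step needed in many later rounds must be rationed among them.
- **Schedules Need Not Be Regular:** Step sizes and training durations may vary over many scales, and collisions may be arbitrarily frequent. Examining fixed points is not enough.
- **Walkers May Be Sacrificed:** Some walkers could stay inaccurate in order to keep another accurate. The lower bound must hold for the best walker.

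### 2.3 Formulation

The walkers seek the minimizer $\omega^\star$ of $\mathfrak L=\frac1n\sum_{u=1}^n\mathfrak L_u$, where $n\ge2$ and node $u$ holds $\mathfrak L_u:\mathbb R^d\to\mathbb R$. Norms are Euclidean.

**Assumption 1 (Regularity).** Each $\mathfrak L_u$ is $\mu$-strongly convex and $\beta$-smooth. We write $\kappa=\beta/\mu$.

**Assumption 2 (Heterogeneity and Initialization).** For given $\zeta,D>0$, we have $\frac1n\sum_u\|\nabla\mathfrak L_u(\omega^\star)\|^2\le\zeta^2$, and all walkers start from a model $\omega^0$ with $\|\omega^0-\omega^\star\|\le D$.

**Definition 1 (Run).** A *run* is a finite sequence of operations on the walkers' models $\omega_1,\dots,\omega_R$, each of one of two kinds.

- A *visit*: one walker takes any finite number of steps $\omega_r\leftarrow\omega_r-\eta\nabla\mathfrak L_u(\omega_r)$ at one node $u$. Each step has its own size $\eta\in(0,1/\beta]$.
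- A *collision*: $\omega_r\leftarrow\sum_{r'}P_{rr'}\omega_{r'}$ for all $r$, where $P$ is doubly stochastic. It is *plain* if it replaces the models of some group of walkers by their average.

The number of visits is denoted by $J$. Travel and collisions are free. In the episodic description of [1], $K$ episodes contain at most $RK$ visits.

$\star$ **Scope of This Work:** Definition 1 covers every graph and every choice of transition matrices, node importance, elasticity, perception and attraction in [1]. It also covers the step-size range of the convergence theorem there. We use exact local gradients, which makes the lower bounds stronger and is needed for linear convergence. Extra memory on walkers and caches at nodes are excluded. So are weighted aggregations that change the mean of the colliding models; Section 5 shows why.

## 3 $\mathbb{X}$-Learning with More Than $n/2$ Walkers

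### 3.1 Rounds

Choose integers $b,N$ with $n\le bN\le2n$. Let $G_u(\omega)=\omega-\nabla\mathfrak L_u(\omega)/\beta$ for $u\le n$, and let $G_u$ be the identity for $n<u\le bN$. Divide the indices into $N$ groups of size $b$, to be used cyclically.

At the start of round $k=0,1,\dots$, there are $b$ *active* walkers, all holding a model $\omega^k$. Each applies one map $G_u$ from the current group. They then average, so that all hold a model $a_k$. Put $a_k=\omega^0$ for $k<0$. We want the next round to start from

$$\omega^{k+1}=\frac1N\sum_{i=0}^{N-1}a_{k-i}.\tag{1}$$

This is the DIAG recursion [8] on groups of nodes. The task is to produce $b$ copies of this moving average using only collisions with a few *parked* walkers.

### 3.2 A Cascade of Pairwise Collisions

Take $b=2$ and $N=\lceil n/2\rceil$. Park one walker at each of $N-1$ stages, so that $R=N+1$.

> **Box 1: The Collision Cascade**
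>
> After forming $a_k$, call one active walker the leader and the other the follower. For $j=1,\dots,N-1$:
>
> 1. The follower exchanges roles with the walker parked at stage $j$.
> 2. The leader and the new follower collide. Each keeps weight $\frac{j+1}{j+2}$ on its own model and puts weight $\frac1{j+2}$ on the other's.
>
> Finally, the leader and the follower average.

Appendix A shows that both then hold (1). The weights come from the coin-turning walk of Engländer and Volkov [11], in which turning probabilities close to $1/j$ produce a uniform law. For $n=4$ there are three walkers: one copy of $a_k$ is parked, and the other is averaged with the parked copy of $a_{k-1}$.

All stages may sit at one node. On a connected graph, each visit then costs at most twice the diameter in jumps.

### 3.3 A Cascade of Plain Collisions

Suppose that $N=d_1\cdots d_L$, where each $d_i$ divides $b$. Put $N_i=d_1\cdots d_i$ and $N_0=1$. Stage $i$ receives $b$ walkers and divides them into $d_i$ equal teams. For $0\le j<d_i$, team $j$ enters a queue that delays it by $jN_{i-1}$ rounds. The $b$ walkers leaving the queues average and move to the next stage. This realizes the usual factorization of a moving-average filter.

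## 4 $\mathbb{X}$-Learning with at Most $n/2$ Walkers

This section explains informally why one half cannot be beaten. The proof is in Appendix B.

Suppose that all gradients are to be evaluated at $\omega^\star$, and that the only linear relation among the vectors $\nabla\mathfrak L_u(\omega^\star)$ is that they sum to zero. Picture each walker as a vessel of unit volume. A step at node $u$ fills the vessel with ingredient $u$, at a concentration equal to the step size. Collisions redistribute the contents and conserve volume. A vessel can be used for another step only when it holds equal masses of all $n$ ingredients.

All ingredients are therefore consumed at the same rate. A batch starts with volume $1$ and ends with volume $0$, so each ingredient occupies at least half a vessel on average. The vessel currently being emptied accounts for another half. This suggests $R\ge(n+1)/2$.

The count is the sawtooth bound on peak storage from inventory theory [12, 13]. To turn it into a convergence bound, we add a coordinate that accumulates bias whenever a gradient is evaluated away from the optimum, in the spirit of the piecewise quadratic examples of [6]. We then weight the inventory count by the walkers' current accuracy, which takes care of sacrificed walkers.

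## 5 Convergence Analysis

**Theorem 1 (Linear Convergence Above the Threshold).** Let $R\ge\lceil n/2\rceil+1$. There is a periodic schedule, depending only on $n$ and $\beta$, with one step per visit and two walkers per collision, that has the following property. On every instance satisfying Assumptions 1 and 2, and for every integer $\ell\ge0$, it uses $\ell n$ visits to give a designated walker a model $\omega$ with

$$\|\omega-\omega^\star\|\le3\Big(D+\frac\zeta\beta\Big)\Big(1-\frac1{2\kappa}\Big)^{\ell}.\tag{2}$$

Using only plain collisions, (2) is achieved by $n/2+1$ walkers when $n$ is a power of two, and by $(1/2+o(1))n$ walkers as $n\to\infty$.

*Proof.* See Appendix A. ∎

For $R\le n/2$, we measure the distance from the threshold by

$$\varepsilon=\min\Big\{\frac12,\ \frac{n+1-2R}{n}\Big\}\ \ge\ \frac1n.$$

**Theorem 2 (Polynomial Barrier Below the Threshold).** Let $R\le n/2$ and $\kappa\ge60$, and put $p=\min\{1,\kappa\varepsilon^2/10^4\}$. There are an instance in dimension $n+1$ satisfying Assumptions 1 and 2, and a constant $c>0$ independent of $J$, with the following property. In every run with at most $J\ge1$ visits, every model $\omega$ held by any walker at any time satisfies

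$$\|\omega-\omega^\star\|^2\ge c\,J^{-2/p}.\tag{3}$$

The same holds for every convex combination of such models.

*Proof.* See Appendix B. ∎

**Corollary 1 (The Number of Walkers).** Let $\kappa\ge60$. Let $R^\star$ be the least number of walkers with which, on every instance, the error of the best walker can be made exponentially small in $J$. Then

$$\lfloor n/2\rfloor+1\le R^\star\le\lceil n/2\rceil+1.$$

In particular, $R^\star=n/2+1$ for even $n$.

**Interpretation of the Result:** The hard instance is fixed before the run, and (3) holds for every run. Randomization and knowledge of $\omega^\star$ therefore do not help. The instance also satisfies the uniform dissimilarity condition $\|\nabla\mathfrak L_u-\nabla\mathfrak L\|\le\zeta$ used in [1]. For even $n$ and $\kappa\ge10^4n^2$, one extra walker takes the squared error from $\Omega(J^{-2})$ to exponentially small.

Conservation of the mean is essential. If colliding walkers may adopt an arbitrary weighted average, three walkers can run gradient descent. A keeper holds the current model. For $u=1,\dots,n$, a courier copies it, steps at node $u$, and merges with an accumulator using weights $1/u$ and $1-1/u$. The keeper then copies the accumulator.

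We next determine the error below the threshold for the output used in [1], the final average $\bar\omega=\frac1R\sum_r\omega_r$.

**Theorem 3 (The Plateau).** Let $R\le n/2$ and $\kappa\ge2\cdot10^4/\varepsilon^2$. There is an absolute constant $c_0>0$ such that the following hold for all sufficiently large $J$.

(i) On the instance of Theorem 2, every run with at most $J$ visits satisfies

$$\|\bar\omega-\omega^\star\|^2\ge c_0\,\varepsilon^6\,\frac{\beta n\zeta^2}{\mu^3J^2}.$$

(ii) A randomized schedule with at most $J$ visits and only plain collisions satisfies, on every instance,

$$\mathbb E\|\bar\omega-\omega^\star\|^2\le217\,\frac{\beta n\zeta^2}{\mu^3J^2}.$$

*Proof.* See Appendix C. ∎

**Interpretation of the Result:** For $1\le R\le0.49n$, the two bounds match up to an absolute constant, and their order does not involve $R$. Part (ii) is minibatch shuffling, and its proof adapts [5]. The content of the theorem is part (i): throughout this range, no form of cooperation improves on that simple schedule by more than a constant factor.

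> **Box 2: Future Research Directions**
>
> - ***Odd Networks:*** The case $R=(n+1)/2$ is not settled here. The inventory count is tight there, so a further obstruction or a better schedule is needed.
> - ***Plain Collisions:*** Their threshold is exact for powers of two and is $(1/2+o(1))n$ in general. Its lower-order term is open.
> - ***Rates Below the Threshold:*** We do not claim that the exponent in (3) is optimal when $p<1$. Our hard instance also has a discontinuous Hessian, and smoother losses may admit faster rates.

## 6 Conclusion

With gradient steps and mean-preserving collisions as the only operations, $\mathbb{X}$L converges linearly once there are slightly more than half as many walkers as nodes. With at most half as many, its worst-case convergence is at best polynomial. A cascade of pairwise collisions attains the threshold, and conservation of volume shows that it cannot be lowered.

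## A Proof of Theorem 1

### A.1 The Cascades Produce (1)

For the pairwise cascade, define

$$U_j(k)=\frac2{j(j+1)}\sum_{i=0}^{j-1}(j-i)\,a_{k-i},\qquad V_j(k)=\frac2{j(j+1)}\sum_{i=0}^{j-1}(i+1)\,a_{k-i}.$$

We claim that in round $k$ the leader and follower reach stage $j$ holding $U_j(k)$ and $V_j(k)$, and find $V_j(k-1)$ parked there. We argue by induction on $k$ and $j$. The base cases are $U_1(k)=V_1(k)=a_k$ and $V_j(-1)=\omega^0$.

The exchange at stage $j$ parks $V_j(k)$ and releases

$$V_j(k-1)=\frac2{j(j+1)}\sum_{i=0}^{j}i\,a_{k-i}.$$

The identities $(j+1)(j-i)+i=j(j+1-i)$ and $(j-i)+(j+1)i=j(i+1)$ give

$$\frac{(j+1)U_j(k)+V_j(k-1)}{j+2}=U_{j+1}(k),\qquad\frac{U_j(k)+(j+1)V_j(k-1)}{j+2}=V_{j+1}(k).$$

This proves the claim. The final average $\frac12(U_N(k)+V_N(k))$ equals (1).

For the plain cascade, the queues initially hold $\omega^0$. By induction, the walkers leaving stage $i$ hold the mean of $a_k,\dots,a_{k-N_i+1}$. Stage $i$ parks

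$$\frac b{d_i}\sum_{j<d_i}jN_{i-1}=\frac b2(N_i-N_{i-1})$$

walkers. Together with the active walkers, this makes $b(N+1)/2$ in total.

If $n$ is a power of two, take $b=2$ and $N=n/2$. For general $n\ge6$, take $b=6$ and let $N$ be the least number of the form $2^i3^j$ that is at least $n/6$. Then $n\le 6N\le2n$. Since $\log2/\log3$ is irrational, the ratio of consecutive numbers of this form tends to $1$. Hence $3N+3=(1/2+o(1))n$.

### A.2 Convergence of (1)

We follow the contraction argument of [8]. Put $e_k=\|\omega^k-\omega^\star\|$. For $u\le n$, the map $G_u$ is $(1-1/\kappa)$-Lipschitz. Moreover,

$$\frac1{bN}\sum_uG_u(\omega^\star)=\omega^\star,\qquad\frac1{bN}\sum_u\|G_u(\omega^\star)-\omega^\star\|\le\frac\zeta\beta.$$

For $k<N$, these facts give $e_k\le D+\zeta/\beta+\frac1N\sum_{j<k}e_j$. By induction,

$$e_k\le(1+1/N)^k(D+\zeta/\beta)\le3(D+\zeta/\beta).$$

For $k\ge N$, each map $G_u$ occurs exactly once in the expression (1) for $\omega^k$. Therefore

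$$e_k\le\Big(1-\frac n{bN\kappa}\Big)\max_{k-N\le j<k}e_j\le\Big(1-\frac1{2\kappa}\Big)\max_{k-N\le j<k}e_j.$$

It follows that $e_k\le3(D+\zeta/\beta)(1-\frac1{2\kappa})^{\lfloor k/N\rfloor}$. Since $\ell N$ rounds use $\ell n$ visits, (2) follows. ∎

## B Proof of Theorem 2

### B.1 The Instance

Replacing $\mathfrak L_u(\omega)$ by $\frac{\zeta^2}\beta\mathfrak L_u(\beta\omega/\zeta)$ turns an instance with $\beta=\zeta=1$ into a general one and multiplies distances by $\zeta/\beta$. So assume $\beta=\zeta=1$ and $\mu=1/\kappa$. Put $\nu=3/\kappa\le1/20$.

Let $g_u=\mathbf e_u-\frac1n\mathbf 1\in\mathbb R^n$, where $\mathbf e_u$ is the $u$th coordinate vector. Let $\mathcal S=\operatorname{conv}\{g_1,\dots,g_n\}$, which contains $0$. Write $\omega=(x,z)\in\mathbb R^n\times\mathbb R$, let $\mathcal C$ be the convex cone $\{\|x\|\le\sqrt\nu\,z\}$, and define

$$\mathfrak L_u(x,z)=\frac16\|x\|^2-\frac13\langle g_u,x\rangle+\frac\mu2z^2+\frac{1+\nu}6\operatorname{dist}\big((x,z),\mathcal C\big)^2.$$

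Half the squared distance to a closed convex set is convex and $1$-smooth. Hence $\mathfrak L_u$ is $\mu$-strongly convex and $1$-smooth. Since $\sum_ug_u=0$, we have $\omega^\star=0$ and $\|\nabla\mathfrak L_u-\nabla\mathfrak L\|\le1/3$. Take $\omega^0=(0,D)$.

Put $y=\sqrt\nu\,z$. For $y>0$, the last term of $\mathfrak L_u$ equals $\frac16(\|x\|-y)_+^2$. A step of size $\eta$ has *length* $h=\eta/3\le1/3$ and acts by

$$x'=(1-\chi h)x+hg_u,\qquad y'=y+\nu h\big((\|x\|-y)_+-y\big).\tag{4}$$

Here $\chi=1+(1-y/\|x\|)_+\in[1,2]$, with $\chi=1$ when $x=0$. Steps and collisions preserve the conditions $x\in\mathcal S$ and $y>0$.

**Lemma 1 (Growth of the Inverse Error).** Let $R\le n/2$ and $0<p\le\kappa\varepsilon^2/10^4$. At the end of every run with at most $J\ge1$ visits, the walkers' values $y_1,\dots,y_R$ satisfy the following.

(a) If $p\le1$, then $\sum_ry_r^{-p}\le C_1J$.

(b) If $p=2$, then for every $\sigma>0$,

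$$\sum_r(y_r+\sigma)^{-2}\le C_1J+\frac{C_0RJ}{\varepsilon^3\kappa\sqrt n\,\sigma}.$$

Here $C_0$ is absolute, and $C_1$ depends only on $n,R,\kappa,p,D$.

Theorem 2 follows from (a). A run stopped at any moment, even during a visit, is again a run. Thus every model ever held has $z\ge\nu^{-1/2}(C_1J)^{-1/p}$, and so does every convex combination of these models.

The rest of this appendix proves Lemma 1. Put $\sigma=0$ in case (a), and write $Y=y+\sigma$. The function $y\mapsto(\|x\|-y)_+-y$ is decreasing, so (4) gives

$$Y'\ge(1-\nu h)Y,\qquad Y'\ge(1-2\nu h)Y+\nu h\|x\|.\tag{5}$$

We fix the parameters

$$\delta=\frac\varepsilon8,\quad\theta=\min\Big\{1,\frac{4R}n\Big\},\quad Q=\frac R\theta-\frac12,\quad\alpha=\frac{60}\delta,\quad\Lambda=2+\frac2\nu\big(e^{2\alpha\nu}-1\big).$$

They satisfy

$$\delta\le\frac1{16},\qquad0<\frac Qn\le\frac12-4\delta,\qquad p\nu\le\frac{\delta^2}{48}.\tag{6}$$

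For the middle inequality, note that $Q=R-\frac12$ if $\theta=1$, and $Q\le n/4$ otherwise.

### B.2 Cutting Visits into Moves

Call a visit *long* if the lengths of its steps sum to more than $1$.

**Lemma 2 (Long Visits).** A long visit ends with $Y\ge\nu/100$.

*Proof.* Take the shortest final segment of the visit with total length above $1$. Its length is at most $4/3$. Let $\xi=\langle x,g_u\rangle/\|g_u\|$, and note that $\|g_u\|\ge1/\sqrt2$.

By (4), if $\xi\le1/8$ then $\xi'\ge\xi+0.45h$, and if $\xi>1/8$ then $\xi'>1/8$. The steps that start with $|\xi|\le1/8$ are therefore consecutive, and their total length is at most $\frac{0.25}{0.45}+\frac13=\frac89$. So steps of total length at least $1/9$ in the segment start with $\|x\|>1/8$. By the second inequality in (5), the final value is at least $(1-8\nu/3)\,\nu/72\ge\nu/100$. ∎

Split every other visit into at most two *moves*. Its *far* move is the maximal initial segment of steps that each start with $\|x\|>\Lambda Y$. The remaining steps form its *near* move. Empty moves are discarded.

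For a move $t$, let $u_t$ be its node, $H_t\le1$ its total length, and $(x_t,Y_t)$ the walker's state at its start. A near move has $\|x_t\|\le\Lambda Y_t$. By (4), the move ends at $(1-\gamma_t)x_t+m_tg_{u_t}$, where

$$m_t=\sum_ih_i\prod_{j>i}(1-\chi_jh_j),\qquad\gamma_t=1-\prod_i(1-\chi_ih_i)=\sum_i\chi_ih_i\prod_{j>i}(1-\chi_jh_j).$$

Since $\gamma_t\ge1-e^{-H_t}$ and $m_t\le H_t$, we have

$$m_t\le\gamma_t\le2m_t,\qquad H_t/2\le\gamma_t\le2H_t.\tag{7}$$

Call a near move *aligned* if

$$\sqrt Q\,\max\{\theta,\gamma_t\}\,\|x_t\|\le\delta m_t,\tag{8}$$

and let $\mathcal A$ be the set of aligned moves. The *volume* of a move is $\theta_t=\max\{\theta,\gamma_t\}$ if it is aligned, and $\theta_t=\gamma_t$ otherwise. Thus $0<m_t\le\theta_t\le1$. Define the *output* $(\hat x_t,\hat Y_t)$ of the move by

$$\theta_t\hat x_t=m_tg_{u_t}+(\theta_t-\gamma_t)x_t,\qquad\hat Y_t=\begin{cases}(1-\nu H_t/\theta_t)\,Y_t,&t\text{ near},\\ e^{2\alpha\nu}\,Y_t,&t\text{ far}.\end{cases}\tag{9}$$

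We have $\hat Y_t>0$, because $\nu H_t/\theta_t\le2\nu\le0.1$. If $t\notin\mathcal A$, then $\hat x_t=(m_t/\gamma_t)g_{u_t}\in\mathcal S$. At the end of the move,

$$x=(1-\theta_t)x_t+\theta_t\hat x_t,\qquad Y\ge(1-\theta_t)Y_t+\theta_t\hat Y_t.\tag{10}$$

For a near move, the inequality reads $Y\ge(1-\nu H_t)Y_t$, which follows from (5). For a far move, (5) gives $Y\ge(1+(\Lambda-2)\nu H_t)Y_t$, and (7) gives $(\Lambda-2)\nu H_t\ge\theta_t(e^{2\alpha\nu}-1)$.

### B.3 The Flow

Give each walker one unit of well-mixed, labelled fluid, which evolves as follows.

- In a collision, walker $r$ receives the fraction $P_{rr'}$ of the fluid of walker $r'$. Since $P$ is doubly stochastic, fluid is conserved and each walker still holds one unit.
- A move $t$ removes the fraction $\theta_t$ of its walker's fluid and adds the same volume of fresh fluid labelled $t$.
- A *sink* removes all of a walker's fluid. There is one at the start of each long visit, and one for each walker at the end of the run. For a sink $t$, put $\theta_t=1$ and let $(x_t,Y_t)$ be the walker's state.
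- A *source* fills a walker with freshly labelled fluid. There is one for each walker at the start of the run, and one at the end of each long visit. For a source $s$, put $\theta_s=1$, let $\hat x_s\in\mathcal S$ be the walker's $x$, and put $\hat Y_s=y_*:=\min\{\sqrt\nu D,\nu/100\}$.

Order these events in time, breaking ties arbitrarily. Between events, outside long visits, a walker's $x$ equals the average of $\hat x_s$ over the labels of its fluid, and its $Y$ is at least the average of $\hat Y_s$. Indeed, this holds at each source by the initialization and Lemma 2. Collisions preserve it by linearity, and moves preserve it by (10).

Let $f(s,t)$ be the volume with label $s$ removed at event $t$. It vanishes unless $s<t$. For every source or move $s$, and every sink or move $t$,

$$\sum_tf(s,t)=\theta_s,\qquad\sum_sf(s,t)=\theta_t,\tag{11}$$

$$\theta_tx_t=\sum_sf(s,t)\hat x_s,\qquad\theta_tY_t\ge\sum_sf(s,t)\hat Y_s.\tag{12}$$

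Introduce the weights $\psi_t=Y_t^{-p}$ and $\hat\psi_s=\hat Y_s^{-p}$, and the nonnegative quantities

$$T=\sum_{s\in\mathcal A}m_s\hat\psi_s,\qquad F=\sum_{t\text{ far}}\theta_t\psi_t,\qquad B=\sum_{t\text{ near},\ t\notin\mathcal A}\theta_t\psi_t,$$

$$E=\sum_{s\text{ source}}\hat\psi_s,\qquad\Phi=\sum_{t\text{ sink}}\psi_t,\qquad\Delta=\sum_{s,t}f(s,t)\Big(\sqrt{\hat\psi_s}-\sqrt{\psi_t}\Big)^2.$$

The sums in Lemma 1 are at most $\Phi$. Also, $E\le(R+J)y_*^{-p}$.

### B.4 The Dissipation Inequality

For all $Y,\hat Y>0$,

$$\big(\hat Y^{-p/2}-Y^{-p/2}\big)^2\le\hat Y^{-p}-Y^{-p}+pY^{-p-1}(\hat Y-Y).$$

With $\rho=Y/\hat Y$, this is the weighted AM–GM inequality $2\rho^{p/2}+p/\rho\ge2+p$. Apply it to $(\hat Y_s,Y_t)$ and sum against $f(s,t)$. The last term contributes at most $0$ by (12). Using (11), we get

$$\Delta\le E-\Phi+\sum_{t\text{ move}}\theta_t(\hat\psi_t-\psi_t).$$

For $0\le\tau\le0.1$ and $p\le2$, we have $(1-\tau)^{-p}\le(1+3\tau)^{p/2}\le1+\frac32p\tau$. By (7) and (9), a near move therefore satisfies

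$$\psi_t\le\hat\psi_t\le1.3\,\psi_t,\qquad\theta_t(\hat\psi_t-\psi_t)\le\tfrac32p\nu H_t\psi_t\le6p\nu\,m_t\psi_t.\tag{13}$$

A far move satisfies $\hat\psi_t=e^{-2\alpha p\nu}\psi_t\le(1-\alpha p\nu)\psi_t$, since $2\alpha p\nu\le1$ by (6). Together, these give

$$W:=\Delta+\Phi+\alpha p\nu F\ \le\ E+6p\nu(T+B).\tag{14}$$

### B.5 The Inventory Inequality

We now prove

$$\delta T\le\frac4\delta\,\Delta+5(F+B+\Phi+E).\tag{15}$$

For $s\in\mathcal A$ and $t>s$, define

$$M(s,t)=\frac{m_s}{\theta_s}f(s,t),\qquad v(s,t)=\frac1{\theta_s}\Big(\frac12f(s,t)+\sum_{t'>t}f(s,t')\Big),$$

and set both to zero for $t\le s$. Thus $M(s,t)$ is the mass of batch $s$ consumed at $t$, and $v(s,t)$ is the fraction of that batch left halfway through $t$. We have $M\le f$ and $0\le v\le1$. Moreover,

$$\sum_tM(s,t)=m_s,\qquad\sum_tM(s,t)v(s,t)=\frac{m_s}{2\theta_s^2}\Big(\sum_tf(s,t)\Big)^2=\frac{m_s}2.\tag{16}$$

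Fix $t\in\mathcal A$. Halfway through the removal at $t$, the walkers hold total volume $R-\theta_t/2$. Hence $\sum_{s\in\mathcal A}\theta_sv(s,t)\le R-\theta_t/2$. Aligned moves have volume at least $\theta$, so $\sum_{s\in\mathcal A}v(s,t)\le Q$.

Define $q\in[0,1]^n$ by

$$q_u=\max\{v(s,t):s\in\mathcal A,\ u_s=u\},$$

where an empty maximum is $0$. Then $\sum_uq_u\le Q$, and so $\|q\|\le\sqrt Q$. This has three consequences:

- For $s\in\mathcal A$, we have $\langle q,g_{u_s}\rangle\ge v(s,t)-Q/n$.
- For $s\in\mathcal A$, including $s=t$, condition (8) gives $|\langle q,x_s\rangle|\le\delta m_s/\theta_s$.
- For $s\notin\mathcal A$, we have $|\langle q,\hat x_s\rangle|\le1$, because $\hat x_s\in\mathcal S$.

Take the inner product of the first identity in (12) with $q$, and substitute (9) for the aligned moves. Since $Q/n+\delta\le\frac12-3\delta$, we obtain

$$\sum_{s\in\mathcal A}M(s,t)v(s,t)\le\Big(\frac12-3\delta\Big)\sum_{s\in\mathcal A}M(s,t)+\delta m_t+\sum_{s\notin\mathcal A}f(s,t).\tag{17}$$

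The coefficient in (17) is smaller than the coefficient $\frac12$ in (16). To compare the two, we move weights between the two ends of the flow. For $\varphi,\varphi'\ge0$, we have

$$\varphi\le(1+\delta)\varphi'+\frac2\delta\big(\sqrt\varphi-\sqrt{\varphi'}\big)^2,\qquad\varphi\le2\varphi'+2\big(\sqrt\varphi-\sqrt{\varphi'}\big)^2.\tag{18}$$

Let $X=\sum_{s,t\in\mathcal A}M(s,t)v(s,t)\psi_t$. By (16),

$$\frac T2=\sum_{s\in\mathcal A}\sum_tM(s,t)v(s,t)\hat\psi_s.$$

Apply the first inequality of (18) to the terms with $t\in\mathcal A$, and the second to the others. Since $Mv\le f$ and $\sum_{t\notin\mathcal A}\theta_t\psi_t=F+B+\Phi$, this yields

$$\frac T2\le(1+\delta)X+\frac2\delta\Delta+2(F+B+\Phi)+2\Delta.\tag{19}$$

Next, multiply (17) by $\psi_t$ and sum over $t\in\mathcal A$. By (13), we have $\sum_{t\in\mathcal A}m_t\psi_t\le T$ and $\sum_{s\notin\mathcal A}\theta_s\hat\psi_s\le F+1.3B+E$. Using (18) to replace $\psi_t$ by $\hat\psi_s$, we get

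$$X\le\Big(\frac12-3\delta\Big)\Big((1+\delta)T+\frac2\delta\Delta\Big)+\delta T+2(F+1.3B+E)+2\Delta.\tag{20}$$

Substitute (20) into (19). On the right-hand side, the coefficient of $T$ is

$$(1+\delta)\Big[\Big(\frac12-3\delta\Big)(1+\delta)+\delta\Big]\le\frac12-\delta.$$

The coefficient of $\Delta$ is at most $3/\delta+5+2\delta\le4/\delta$. The coefficients of $F,B,\Phi,E$ are at most $5$. This proves (15).

### B.6 Completing the Proof of Lemma 1

Multiply (15) by $6p\nu/\delta$. By (6) and the choice $\alpha=60/\delta$,

$$6p\nu T\le\frac W2+\frac E2+\frac{30p\nu}\delta B.$$

Inserting this in (14) gives

$$\Phi\le W\le3E+\frac{61p\nu}\delta B.\tag{21}$$

It remains to bound $B$, which has at most $J$ terms. Let $t$ be a near move that is not aligned, so that $\theta_t=\gamma_t$. Put $\Gamma=2\Lambda\sqrt Q/\delta$. Since (8) fails, while $\|x_t\|\le\Lambda Y_t$ and $\gamma_t\le2m_t$, we have

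$$\gamma_t<\Gamma Y_t\max\{\theta,\gamma_t\}.\tag{22}$$

*Case (a).* By (22), $\gamma_t\le\min\{1,\Gamma Y_t\}\le(\Gamma Y_t)^p$. Hence $B\le\Gamma^pJ$, and (21) proves (a).

*Case (b).* If $\gamma_t\le\theta$, then (22) gives $\theta_t\psi_t\le\Gamma\theta/Y_t\le\Gamma\theta/\sigma$. Otherwise it gives $Y_t>1/\Gamma$, so $\theta_t\psi_t\le\Gamma^2$. Hence

$$B\le J\Big(\Gamma^2+\frac{\Gamma\theta}\sigma\Big).$$

For $p=2$, (6) gives $2\alpha\nu\le0.08$, so $\Lambda\le5\alpha=300/\delta$. Also, $\theta\sqrt Q\le\sqrt{R\theta}\le2R/\sqrt n$. Therefore

$$\Gamma\theta\le\frac{1200R}{\delta^2\sqrt n}.$$

Substituting in (21), with $\nu=3/\kappa$ and $\delta=\varepsilon/8$, proves (b). ∎

## C Proof of Theorem 3

### C.1 The Lower Bound

Work in the normalization of Appendix B. Apply Lemma 1(b) with

$$\sigma=\frac{\varepsilon^3\kappa\sqrt n}{8C_0J}.$$

For all large $J$ we have $C_1J\sigma^2\le R/8$, and then

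$$\frac1R\sum_r\Big(1+\frac{y_r}\sigma\Big)^{-2}\le\frac14.$$

Jensen's inequality gives $\frac1R\sum_ry_r\ge\sigma$. Hence

$$\|\bar\omega-\omega^\star\|^2\ge\frac{\sigma^2}\nu=\frac{\varepsilon^6\kappa^3n}{192\,C_0^2J^2}.$$

Undoing the normalization multiplies this by $\zeta^2/\beta^2$, which proves (i).

### C.2 The Upper Bound

We use the moving reference points of [5]. Order the nodes uniformly at random, and cut the order into $L=\lceil n/R\rceil$ consecutive groups $I_1,\dots,I_L$ of size at most $R$. An epoch processes the groups in turn. For group $j$, one walker takes a step of size $\eta\le1/\beta$ at each node of $I_j$, and then all $R$ walkers average. Their common model changes by

$$\omega^+=\omega-\eta\nabla F_j(\omega),\qquad F_j=\frac1R\sum_{u\in I_j}\mathfrak L_u.$$

The function $F_j$ is $\beta$-smooth and $\mu_j$-strongly convex, where $\mu_j=\mu|I_j|/R$.

Let $S_j$ be the sum of $\nabla\mathfrak L_u(\omega^\star)$ over the groups before $j$, and put $w_j=\omega^\star-\eta S_j/R$. Then $w_1=w_{L+1}=\omega^\star$. The $n$ gradients at $\omega^\star$ sum to zero, so those at two distinct positions of the random order have nonpositive expected inner product. Thus $\mathbb E\|S_j\|^2\le n\zeta^2$. Since $S_1=0$,

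$$\sum_{j=1}^L\mathbb E\|S_j\|^2\le(L-1)n\zeta^2\le\frac{n^2\zeta^2}R.$$

Let $\mathcal D_j(w,w')=F_j(w)-F_j(w')-\langle\nabla F_j(w'),w-w'\rangle$, and let $g=\nabla F_j(\omega)-\nabla F_j(\omega^\star)$. Then $\omega^+-w_{j+1}=\omega-w_j-\eta g$, and

$$\langle g,\omega-w_j\rangle=\mathcal D_j(w_j,\omega)+\mathcal D_j(\omega,\omega^\star)-\mathcal D_j(w_j,\omega^\star),\qquad\|g\|^2\le2\beta\,\mathcal D_j(\omega,\omega^\star).$$

Expand the square and use $\eta\beta\le1$, strong convexity and smoothness. This gives

$$\|\omega^+-w_{j+1}\|^2\le(1-\eta\mu_j)\|\omega-w_j\|^2+\eta\beta\|w_j-\omega^\star\|^2.$$

Put $\tau=\eta n/R$. Over one epoch, the expected squared error $\mathcal E$ therefore becomes at most

$$e^{-\mu\tau}\mathcal E+\frac{\beta\tau^3\zeta^2}n.$$

Index the epochs by $k=k_0,k_0+1,\dots$, where $k_0=\lceil3\kappa\rceil$, and take $\tau_k=\frac3\mu\log\frac{k+1}k$. These steps are admissible, because $\eta\le\tau_k\le3/(\mu k)\le1/\beta$. We obtain

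$$(k+1)^3\mathcal E_{k+1}\le k^3\mathcal E_k+\frac{216\,\beta\zeta^2}{\mu^3n}.$$

After $\ell=\lfloor J/n\rfloor$ epochs,

$$\mathbb E\|\bar\omega-\omega^\star\|^2\le\frac{k_0^3D^2}{\ell^3}+\frac{216\,\beta\zeta^2}{\mu^3n\ell^2}.$$

For all sufficiently large $J$, this is at most $217\beta n\zeta^2/(\mu^3J^2)$, which proves (ii). ∎
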